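\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{float}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\sigmaD}{$\Sigma$D\xspace}
\newcommand{\V}{\mathcal{V}}
\newcommand{\blk}[5]{%
  \draw[rounded corners=2pt,fill=#5] (#2,#4) rectangle (#3,#4+0.5);
  \node at ({(#2+#3)/2},#4+0.25) {\small #1};}

\begin{document}

\title{Collective schedules: short hardness proofs\\ for the total deviation rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the collective schedules problem, each voter proposes an order for a set of
shared tasks of given lengths, and one common order has to be chosen. The
\sigmaD rule chooses a schedule whose completion times deviate the least, in
total, from those of the proposals. Durand and Pascual proved that computing
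such a schedule is strongly NP-hard. Durand later gave a reduction with four
voters, and a much longer one with three voters. We give a simpler proof of
the theorem. It uses two pairs of voters and the equality case of the triangle
inequality, and it never evaluates the deviation of a schedule. We also give a
second short reduction, with a single family of auxiliary tasks, which proves
strong NP-hardness for every fixed number $v\geq 3$ of voters.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

This paper is about the difficulty of agreeing on the order of shared tasks.
Suppose that several people use the same room, or depend on the same team, and
that each of them has a preferred order for the tasks to be done. A natural
compromise is a schedule in which the tasks finish as close as possible to the
times these people, called voters, have asked for. The \sigmaD rule of Pascual,
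Rzadca and Skowron~\cite{PRS18} makes this precise: it minimizes the sum, over
the voters and the tasks, of the absolute differences between actual and
requested completion times.

When all tasks have the same length, this rule is Spearman's footrule, and an
optimal schedule is found by solving an assignment problem~\cite{DKNS01}. With
arbitrary lengths, Durand and Pascual~\cite[Theorem~1]{DP22} showed that the
problem is strongly NP-hard. Our purpose is to prove their theorem as simply as
we can.

\medskip
\noindent{\bf Related work.}
The proof in~\cite{DP22} starts from a single machine problem with earliness
and tardiness costs, whose hardness is a theorem of Wan and Yuan~\cite{WY13}.
It creates four voters per task and four families of unit tasks. An exchange
lemma determines the shape of an optimal schedule, and the deviation of each
family is then computed.

The closest work, and the simplest earlier proof we know of, is due to
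Durand~\cite[Theorem~1]{Dur26}. He reduces from \textsc{3-Partition} with four
voters. Separator tasks cut the time axis into gaps, and four families of unit
tasks serve as fillers, each filler being held in place by three voters out of
four. The threshold is obtained by evaluating the deviation of each family at
its median completion times. Durand also treats three
voters~\cite[Theorem~2]{Dur26}. That proof runs over several pages: it scales
the integers, uses three families of fillers and separators made of many unit
tasks, and normalizes an optimal schedule through exchange lemmas with case
distinctions.

We borrow several ideas. Encoding \textsc{3-Partition} by gaps between fixed
tasks goes back to Garey and Johnson~\cite{GJ79}, and was applied to the
tardiness of collective schedules in~\cite{PRS18}. Our first proof keeps
Durand's plan, in which fillers let the voters position the separators, and the
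question is whether all tasks can have their least deviation at once. Our
second proof takes from him the scaling, the separators made of unit tasks, and
the sorting of these tasks. Finally, pairs of voters who cancel each other
except where they agree are a classical device of McGarvey~\cite{McG53}, used
for the Kemeny rule in~\cite{DKNS01}; voters with cancelling deviations also
appear in~\cite{DP22}.

\medskip
\noindent{\bf Our contribution and map of the paper.}
\begin{itemize}
\item Section~\ref{sec:preliminaries} defines the problem and states the only
result we rely on, the strong NP-completeness of \textsc{3-Partition}.

\item In Section~\ref{sec:pairs}, we prove the theorem of Durand and Pascual
with two pairs of voters. One pair fixes the separators and the other fixes the
fillers. Since two agreeing voters now suffice to fix a task, two of Durand's
four filler families disappear. The threshold is just the sum of the distances
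within the two pairs, so neither medians nor deviations have to be computed.

\item In Section~\ref{sec:three}, we prove strong NP-hardness for every fixed
number $v\geq 3$ of voters, which includes Durand's three voter theorem. There
is one family of auxiliary tasks, all voters follow the same rule, and there is
no case distinction. This proof is independent of the first one.
\end{itemize}

\section{Preliminaries}
\label{sec:preliminaries}

\noindent{\bf Definition of the problem and notations.}
Each task $i$ of a set $\mathcal{J}$ has a positive integer length. A
\emph{schedule} runs the tasks one after the other from time $0$, without idle
time or preemption, and we write it as a sequence of tasks. The time at which
task $i$ completes in schedule $S$ is $C_i(S)$. A \emph{profile}
$P=(\V_1,\dots,\V_v)$ consists of one schedule per voter. We let
\[
D(S,S')=\sum_{i\in\mathcal{J}}\bigl|C_i(S)-C_i(S')\bigr|,
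\qquad
D(S,P)=\sum_{k=1}^{v}D(S,\V_k).
\]
We call $D(S,P)$ the \emph{total deviation} of $S$, and
$\sum_k|C_i(S)-C_i(\V_k)|$ the \emph{deviation of task $i$}. The \sigmaD rule
asks for a schedule of minimum total deviation. Given such a schedule, one can
decide whether some $S$ satisfies $D(S,P)\leq Z$ for a given integer $Z$. It is
therefore enough to prove that this question is strongly NP-hard.

\medskip
\noindent{\bf The \textsc{3-Partition} problem.}
The input consists of positive integers $x_1,\dots,x_{3q}$ and $B$, with
$\sum_i x_i=qB$ and $B/4<x_i<B/2$ for all $i$. The question is whether the
$x_i$ can be split into $q$ groups, each of sum $B$. (The bounds force such
groups to be triples.) This problem is NP-complete even when $B$ is bounded by
a polynomial in $q$~\cite[Problem SP15]{GJ79}, and we only consider such
instances. In both reductions, each $x_i$ becomes a task of length $x_i$,
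called an \emph{item}, and $L=qB$ denotes the total length of the items.

\section{Computational complexity}
\label{sec:complexity}

\subsection{Two pairs of voters.}
\label{sec:pairs}

\begin{theorem}
\label{thm:main}
Computing a schedule of minimum total deviation is strongly NP-hard, even with
four voters.
\end{theorem}

\begin{proof}
Take an instance of \textsc{3-Partition}, and let $A$ be the sequence of its
items, in any order. Add \emph{fillers} $F=f_1\cdots f_q$ and
$G=g_1\cdots g_q$, each filler having length $B$, and \emph{walls}
$W=w_0\cdots w_q$, each wall having length $L$. Thus $A$, $F$ and $G$ all last
$L$, and every schedule ends at time $T=(q+4)L$. The voters are as follows (see
Figure~\ref{fig:pairs}):
\begin{align*}
\V_1&=A\;\;w_0\,f_1\,w_1\cdots f_q\,w_q\;\;G, & \V_3&=F\;A\;W\;G,\\
\V_2&=F\;\;w_0\,g_1\,w_1\cdots g_q\,w_q\;\;A, & \V_4&=F\;W\;A\;G.
\end{align*}
Let $Z=D(\V_1,\V_2)+D(\V_3,\V_4)$. There are $6q+1$ tasks, of length at most
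$qB$, so the instance and all its numbers have polynomial size.

For real numbers, $|c-a|+|c-b|\geq|a-b|$, with equality if and only if $c$ lies
between $a$ and $b$, endpoints included. Summing over the tasks and over the
two pairs of voters, we see that $D(S,P)\leq Z$ if and only if
\begin{equation}
\tag{$*$}\label{eq:between}
\parbox{0.8\textwidth}{the completion time of each task in $S$ lies between its
completion times in $\V_1$ and $\V_2$, and also between those in $\V_3$ and
$\V_4$.}
\end{equation}

Suppose that $S$ satisfies~\eqref{eq:between}. Voters $1$ and $2$ agree on the
walls, and voters $3$ and $4$ agree on the fillers, so $S$ runs these tasks at
the agreed times. The only time left for the items consists of the $q$ gaps of
length $B$ between consecutive walls. The items fill these gaps, which splits
them into $q$ groups of sum $B$.

Conversely, suppose that the items split into groups $A_1,\dots,A_q$ of sum
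$B$. Then the schedule $S=F\;w_0\,A_1\,w_1\cdots A_q\,w_q\;G$
satisfies~\eqref{eq:between}:
\begin{itemize}
\item A filler runs as in $\V_3$, and as in one of $\V_1$ and $\V_2$.
\item A wall runs as in $\V_1$, no earlier than in $\V_4$ (where no item
precedes it), and no later than in $\V_3$ (where all items precede it).
\item An item runs within $[2L,T-2L]$, whereas it runs before $2L$ in $\V_1$
and $\V_3$, and after $T-2L$ in $\V_2$ and $\V_4$.\qedhere
\end{itemize}
\end{proof}

\begin{figure}[H]
\centering
\begin{tikzpicture}
\foreach \y in {3.2,2.6,0.2}{
  \blk{$w_0$}{1.5}{3}{\y}{black!15}
  \blk{$w_1$}{3.5}{5}{\y}{black!15}
  \blk{$w_2$}{5.5}{7}{\y}{black!15}
  \blk{$w_3$}{7.5}{9}{\y}{black!15}
}
\foreach \y in {2.6,1.7,1.1,0.2}{\blk{$F$}{0}{1.5}{\y}{white}}
\foreach \y in {3.2,1.7,1.1,0.2}{\blk{$G$}{9}{10.5}{\y}{white}}

\blk{$A$}{0}{1.5}{3.2}{blue!15}
\blk{$f_1$}{3}{3.5}{3.2}{white}
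\blk{$f_2$}{5}{5.5}{3.2}{white}
\blk{$f_3$}{7}{7.5}{3.2}{white}

\blk{$g_1$}{3}{3.5}{2.6}{white}
\blk{$g_2$}{5}{5.5}{2.6}{white}
\blk{$g_3$}{7}{7.5}{2.6}{white}
\blk{$A$}{9}{10.5}{2.6}{blue!15}

\blk{$A$}{1.5}{3}{1.7}{blue!15}
\blk{$w_0$}{3}{4.5}{1.7}{black!15}
\blk{$w_1$}{4.5}{6}{1.7}{black!15}
\blk{$w_2$}{6}{7.5}{1.7}{black!15}
\blk{$w_3$}{7.5}{9}{1.7}{black!15}

\blk{$w_0$}{1.5}{3}{1.1}{black!15}
\blk{$w_1$}{3}{4.5}{1.1}{black!15}
\blk{$w_2$}{4.5}{6}{1.1}{black!15}
\blk{$w_3$}{6}{7.5}{1.1}{black!15}
\blk{$A$}{7.5}{9}{1.1}{blue!15}

\blk{$A_1$}{3}{3.5}{0.2}{blue!15}
\blk{$A_2$}{5}{5.5}{0.2}{blue!15}
\blk{$A_3$}{7}{7.5}{0.2}{blue!15}

\node at (-0.5,3.45) {$\V_1$};
\node at (-0.5,2.85) {$\V_2$};
\node at (-0.5,1.95) {$\V_3$};
\node at (-0.5,1.35) {$\V_4$};
\node at (-0.5,0.45) {$S$};

\draw[->] (-0.1,0)--(10.8,0);
\draw (0,0.08)--(0,-0.08) node[below]{\small $0$};
\draw (1.5,0.08)--(1.5,-0.08) node[below]{\small $L$};
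\draw (3,0.08)--(3,-0.08) node[below]{\small $2L$};
\draw (7.5,0.08)--(7.5,-0.08) node[below]{\small $T-2L$};
\draw (9,0.08)--(9,-0.08) node[below]{\small $T-L$};
\draw (10.5,0.08)--(10.5,-0.08) node[below]{\small $T$};
\end{tikzpicture}
\caption{The two pairs of voters for $q=3$, and the schedule $S$ given by a
partition.}
\label{fig:pairs}
\end{figure}

\subsection{Three voters or more.}
\label{sec:three}

With three voters, the deviation of a task is minimized at a single completion
time, so the items can no longer move for free. Instead, we build the walls out
of so many unit tasks that the deviation of the items becomes negligible.

\begin{theorem}
\label{thm:three}
For every fixed $v\geq 3$, computing a schedule of minimum total deviation is
strongly NP-hard for profiles of exactly $v$ voters.
\end{theorem}

\begin{proof}
Take an instance of \textsc{3-Partition} and multiply $B$ and all the $x_i$ by
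$K=3v^2q^2$. From now on, $x_i$, $B$ and $L=qB$ denote the scaled values. Cut
$[0,vL]$ into $q$ periods, each made of a \emph{gap} of length $B$ followed by
a \emph{wall} of length $(v-1)B$. For each unit slot $[t-1,t]$ of a wall, add a
unit task $u_t$, which is \emph{at home} when it runs in this slot.

Voter $k$ runs the items in $[(k-1)L,kL]$. She leaves at home the unit tasks
whose slots are outside this interval, and puts the other unit tasks in the
remaining slots, in any order (see Figure~\ref{fig:three}). Thus $v-1$ voters
complete $u_t$ at time $t$, and the remaining voter completes it at some time
$d_t$. Let
\[
Z_0=\sum_t|t-d_t|, \qquad Z=Z_0+KB, \qquad E(S)=\sum_t\bigl|C_{u_t}(S)-t\bigr|.
\]
The instance has $3q+(v-1)L$ tasks, and all its numbers are polynomial in $q$.

Suppose that the items split into $q$ groups of sum $B$. Put one group in each
gap, and all unit tasks at home. The deviations of the unit tasks add up to
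$Z_0$. Each of the $3q$ items has deviation at most $v\cdot vL$, and
$3q\cdot v^2L=KB$. The total deviation is therefore at most $Z$.

Conversely, suppose that $D(S,P)\leq Z$. If $u_t$ completes at time $c$, then,
since $v\geq3$, its deviation is
\[
(v-1)|c-t|+|c-d_t|\;\geq\;|c-t|+|t-d_t|.
\]
Summing over $t$ gives $E(S)\leq KB$. Now rearrange the unit tasks, within the
slots they occupy in $S$, by increasing index. This does not increase $E(S)$,
because $|c-t|+|c'-t'|\leq|c'-t|+|c-t'|$ whenever $c<c'$ and $t<t'$.

A task $u_t$ of the $j$-th wall is now the $(t-jB)$-th unit task of $S$. Hence
$C_{u_t}(S)-t=y-jB$, where $y$ is the total length of the items before $u_t$.
This difference is a multiple of $K$, so $u_t$ is either at home or at distance
at least $K$ from home. A wall has more than $B$ tasks and $E(S)\leq KB$, so
each wall has a task at home. For each $j=1,\dots,q$, some prefix of $S$ thus
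contains items of total length exactly $jB$. These prefixes cut the items into
$q$ groups of sum $B$.
\end{proof}

\begin{figure}[H]
\centering
\begin{tikzpicture}
\blk{$A$}{0}{3}{2.3}{blue!15}
\blk{$U_2$}{3}{4.5}{2.3}{black!15}
\blk{$U_1$}{4.5}{6}{2.3}{white}
\blk{$U_3$}{6}{7.5}{2.3}{black!15}
\blk{$U_4$}{7.5}{9}{2.3}{black!15}

\blk{$U_2$}{0}{1.5}{1.7}{white}
\blk{$U_1$}{1.5}{3}{1.7}{black!15}
\blk{$A$}{3}{6}{1.7}{blue!15}
\blk{$U_3$}{6}{7.5}{1.7}{black!15}
\blk{$U_4$}{7.5}{9}{1.7}{black!15}

\blk{$U_3$}{0}{1.5}{1.1}{white}
\blk{$U_1$}{1.5}{3}{1.1}{black!15}
\blk{$U_2$}{3}{4.5}{1.1}{black!15}
\blk{$U_4$}{4.5}{6}{1.1}{white}
\blk{$A$}{6}{9}{1.1}{blue!15}

\node at (0.75,0.45) {\small gap};
\blk{$U_1$}{1.5}{3}{0.2}{black!15}
\blk{$U_2$}{3}{4.5}{0.2}{black!15}
\node at (5.25,0.45) {\small gap};
\blk{$U_3$}{6}{7.5}{0.2}{black!15}
\blk{$U_4$}{7.5}{9}{0.2}{black!15}

\node at (-0.7,2.55) {$\V_1$};
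\node at (-0.7,1.95) {$\V_2$};
\node at (-0.7,1.35) {$\V_3$};
\node at (-0.7,0.45) {\small homes};

\draw[->] (-0.1,0)--(9.3,0);
\draw (0,0.08)--(0,-0.08) node[below]{\small $0$};
\draw (3,0.08)--(3,-0.08) node[below]{\small $L$};
\draw (6,0.08)--(6,-0.08) node[below]{\small $2L$};
\draw (9,0.08)--(9,-0.08) node[below]{\small $3L$};
\end{tikzpicture}
\caption{The profile for $v=3$ and $q=2$. Block $A$ holds the items. Each block
$U_r$ stands for $B$ unit tasks, and is grey when these tasks are at home.}
\label{fig:three}
\end{figure}

\subsection{Summary.}

Table~\ref{tab:summary} compares the reductions. Separators are counted as one
family of auxiliary tasks.

\begin{table}[H]
\centering
\footnotesize
\begin{tabular}{|l|c|c|l|}
\hline
Proof & Voters & Families & Argument\\
\hline
\cite[Theorem 1]{DP22} & unbounded & 4 & \cite{WY13}, exchange lemma, evaluation of deviations\\
\cite[Theorem 1]{Dur26} & 4 & 5 & medians, evaluation of deviations\\
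Theorem~\ref{thm:main} & 4 & 3 & triangle inequality\\
\hline
\cite[Theorem 2]{Dur26} & 3 & 4 & scaling, exchange lemmas, evaluation of deviations\\
Theorem~\ref{thm:three} & any $v\geq3$ & 1 & scaling, triangle inequality, sorting\\
\hline
\end{tabular}
\caption{Hardness proofs for the \sigmaD rule. Among the four voter reductions,
that of~\cite{Dur26} has $4qB+q-1$ auxiliary tasks and that of
Theorem~\ref{thm:main} has $3q+1$.}
\label{tab:summary}
\end{table}

\section{Discussion and conclusion}
\label{sec:conclusion}

For two voters, the triangle inequality shows that either preferred schedule is
optimal~\cite{DP22}. The bound $v\geq3$ in Theorem~\ref{thm:three} is therefore
the best possible, unless $\mathrm{P}=\mathrm{NP}$. The proof of
Theorem~\ref{thm:main} shows that the same inequality also accounts for the
hardness of the rule: each pair of voters is easy to satisfy optimally, but
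deciding whether one schedule is optimal for two pairs at once is NP-hard.

Condition~\eqref{eq:between} is checked task by task. Hence, like Durand's four
voter proof, the proof of Theorem~\ref{thm:main} still applies when the
deviation of each task is multiplied by its length, as in the weighted footrule
of Kumar and Vassilvitskii~\cite{KV10}. On the other hand, both of our
reductions use lengths which grow with the instance, and they say nothing about
tasks whose lengths are bounded by a constant.

\end{document}
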